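# Exact linear separation below the square-root number of Newton steps, when most slacks are comparable

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ have $N$ rows and rank $d$. Suppose that $Ax>0$ has a solution whose slacks, except for the $k$ smallest, lie within a factor $\kappa$ of each other. We give a deterministic algorithm that satisfies all $N$ inequalities in $\tilde O((\sqrt k+(d\kappa)^{1/3})L)$ Newton steps. Here $L$ is logarithmic in $N$ and in the ratio of the largest slack of that solution to the smallest. Up to logarithms, the algorithm is never slower than the classical $\sqrt N L$ bound. It improves polynomially on the $\sqrt d\,L$ bound when $k\le d^{1-c}$ and $\kappa\le d^{1/2-c}$ for a constant $c>0$.

As a consequence, $(1+\varepsilon)$-approximate $\ell_\infty$ regression takes $\tilde O((d/\varepsilon)^{1/3})$ linear system solves, improving the bound $\tilde O(d^{1/3}\varepsilon^{-2/3})$.

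## 1 Introduction

Linear programming reduces in polynomial time to linear separation:

$$\text{find } x \text{ such that } Ax>0. \tag{1}$$

The source paper [1] solves (1) by damped Newton descent on $F(v)=\frac12v^TAA^Tv-\sum_i\log v_i$. If $A$ has $N$ unit rows and $Ax^*\ge\mathbf 1$, its main theorem gives $O(N\log(N\|x^*\|_2))$ steps, each dominated by one matrix inversion. This paper lowers the number of steps.

Throughout, $A\in\mathbb Q^{N\times d}$ has rank $d$ and rows $A_i$, with $N\ge2$, and $x^*$ is any solution of (1). We number the rows so that the slacks $s_i=A_ix^*$ satisfy $s_1\le\dots\le s_N$, and put

$$L=\log_2(2Ns_N/s_1).$$

Under the assumptions of [1], $L\le\log_2(2N\|x^*\|_2)$. A *step* is the inversion of one positive definite matrix $A^TDA+\lambda I$ with $D$ diagonal, together with a constant number of matrix products and entrywise rational formulas. The notation $\tilde O$ hides powers of $\log N$ and $\log L$.

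The best earlier step counts known to us are the following.

| Method | Steps |
|---|---|
| Path following [2, 3] | $O(\sqrt N\,L)$ |
| Weighted path following [4] | $\tilde O(\sqrt d\,L)$ |
| Ball acceleration, unit rows [5]; see also [10] | $\tilde O((\Vert x^*\Vert_2/s_1)^{2/3})$ |
| Ball acceleration with Lewis weights [6] | $\tilde O(d^{1/3}(s_N/s_1)^{2/3})$ |

The last line comes from work on $\ell_\infty$ regression [5–9]. The last two lines are polynomial in $1/s_1$, so a single nearly tight row spoils them. For special matrices, Vladu [11] obtains $\tilde O(N^{1/3})$ steps when $AA^T$ is an M-matrix. Liu and Sidford [12] obtain about $(mU)^{1/3}$ iterations for maximum flow with $m$ edges and capacities at most $U$, using nonlinear flow subroutines.

Two recent results concern other measures of cost. The method of [13] uses few inversions, but makes $\tilde O(N^2)$ sequential coordinate updates after each one. The strongly polynomial method of [14], which builds on a result of OpenAI, removes $L$ at the price of an exponent of 50.

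The proofs of our two theorems need only the following facts.

**Background.**

1. Let $\Psi$ be convex and differentiable on an open convex set, and tend to $+\infty$ at its boundary. For any inner product, $\Psi(x)+\frac12\|x-c\|^2$ has a unique minimizer $J(c)$, and $x=J(c)$ if and only if $x+\nabla\Psi(x)=c$.
2. For $M\succ0$, the maximum of $(A_iu)^2/u^TMu$ is $A_iM^{-1}A_i^T$.
3. For a positive diagonal $D$, the leverage scores $D_{ii}A_i(A^TDA)^{-1}A_i^T$ lie in $[0,1]$ and sum to $d$.

**Theorem 1.** *There is a deterministic algorithm which, given only $A$, finds a solution of (1) whenever one exists. For every solution $x^*$ and every $0\le k<N$, the number of steps is*

$$O\Big(\big(\sqrt k+(d\,s_N/s_{k+1})^{1/3}\big)\,L\log L\,\log^5N\Big).$$

**Theorem 2.** *If moreover the rows of $A$ have Euclidean norm at most 1, then for every solution $x^*$ and every $0\le k<N$ the number of steps of the same algorithm is*

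$$O\Big(\big(\sqrt k+(\|x^*\|_2/s_{k+1})^{2/3}\big)\,L\log L\,\log^5N\Big).$$

These bounds compare with the table as follows.

- With $k=N-1$, Theorem 1 gives $\tilde O(\sqrt NL)$ on every feasible instance. This improves [1] and matches classical path following.
- With $k=0$ and $\kappa=s_N/s_1$, it gives $\tilde O((d\kappa)^{1/3})$. This is polynomially smaller than both $d^{1/3}\kappa^{2/3}$ and $\sqrt d$ throughout the range $d^c\le\kappa\le d^{1/2-c}$. At $\kappa=d^{1/4}$, the count falls from $d^{1/2}$ to $d^{5/12}$.
- With intermediate $k$, the $k$ smallest slacks enter only through $L$. For example, if $N=O(d)$ and $s_i\ge(i/N)s_N$ for $i\ge N^{4/5}$, Theorem 1 gives $\tilde O(N^{2/5}L)$, however small the remaining slacks are.

We do not improve on [4] in the worst case over all slack profiles, and we claim no gain in total arithmetic work.

The algorithm is a Perceptron with implicit updates, each computed by Newton's method. Several ingredients are borrowed:

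- the norm estimate of Novikoff [15], and standard estimates for the proximal point method [16, 17];
- extrapolation to warm-start proximal subproblems, used for monotone inclusions in [18, 19];
- the averaged leverage score iteration of [20], and the use of such a metric for $\ell_\infty$ problems [6].

Two points are specific to this paper. First, the metric is rescaled by the current slacks and controlled by a dual certificate, which reduces the squared distance to travel from $d\kappa^2$ to $d\kappa$. Second, the barrier is logarithmic near zero and decays quickly afterwards, so that $k$ nearly tight rows cost only an additive $\sqrt k$.

## 2 Proof

Fix $p=\lceil\log_2N\rceil$ and an integer $\tau\ge4$. Put $t(x)=Ax+\mathbf 1$. The algorithm works in the domain $t(x)>0$ and seeks a point with $t(x)>\mathbf 1$. For a *level* $\sigma>0$, the convex function

$$H_\sigma(x)=\sum_i\big(1+t_i(x)/\sigma\big)^{-p}$$

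is a smooth count of the rows for which $t_i(x)$ is well below $\sigma$.

### 2.1 The barrier and its proximal map

Take a point $x_0$ with $t(x_0)>0$, a level $\sigma$, a matrix $M\succ0$ and weights $\eta\ge0$. Put $r_i=\max(\sigma,t_i(x_0))$ and $\rho_i=r_i/p$. In Sections 2.1–2.3 we assume

$$H_\sigma(x_0)\le6\tau^2,\qquad \sum_i\eta_i\le\tau^2,\qquad A_iM^{-1}A_i^T\le\rho_i^2\ \text{ for all } i. \tag{2}$$

Inner products, norms and gradients refer to $\langle u,u'\rangle=u^TMu'$. In particular $|A_iu|\le\rho_i\|u\|$ and $\|M^{-1}A_i^T\|\le\rho_i$.

For $t>0$ let

$$v_i(t)=\frac{\eta_i+(1+t/r_i)^{-p}}{t},\qquad h_i(t)=-v_i'(t).$$

Let $\psi_i$ be a primitive of $-v_i$ and let $\Psi(x)=\sum_i\psi_i(t_i(x))$. Then $\nabla\Psi(x)=-M^{-1}A^Tv(t(x))$.

Writing $q=(1+t/r_i)^{-p}$, we have

$$h_i=\frac{\eta_i+q}{t^2}+\frac{pq}{t(t+r_i)},\qquad -h_i'=\frac2t\,h_i+\frac{p+1}{t+r_i}\cdot\frac{pq}{t(t+r_i)}.$$

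Also $q\ge1/3$ when $t\le\rho_i$. Therefore

$$|(\log h_i)'|\le\frac4{\min(t,\rho_i)},\qquad 0<h_i\le\frac{\eta_i+2}{\min(t,\rho_i)^2}, \tag{3}$$

$$v_i\ge\frac1{3t}\quad\text{and}\quad h_i\ge\frac1{3t^2}\qquad\text{for }t\le\rho_i. \tag{4}$$

So Fact 1 applies to $\Psi$. We call the argument of $J$ a *centre*.

Let $\nu=9\tau^2$. For every $x$ in the domain,

$$\langle\nabla\Psi(x),x_0-x\rangle=\sum_iv_i(t_i(x))\big(t_i(x)-t_i(x_0)\big)\le\nu. \tag{5}$$

Indeed, term $i$ is positive only if $t_i(x)>t_i(x_0)$, and it is then at most $\eta_i+(1+t_i(x_0)/r_i)^{-p}$. These bounds sum to at most $\tau^2+H_\sigma(x_0)+N2^{-p}\le\nu$.

Put $J_0=J$ and $J_1=\mathrm{Id}-J$. For $\alpha\in\{0,1\}$ define the *gap*

$$G_\alpha(c,c')=\langle c'-c,\;J_\alpha(c')-J_\alpha(c)\rangle.$$

Let $x=J(c)$, $x'=J(c')$ and $\hat x=x+\alpha(c'-c)$. Write $t=t(x)$ and $t'=t(x')$. Substituting $c=x+\nabla\Psi(x)$ and $c'=x'+\nabla\Psi(x')$ gives

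$$G_\alpha(c,c')=\|x'-\hat x\|^2+\sum_i\big(v_i(t_i)-v_i(t_i')\big)(t_i'-t_i). \tag{6}$$

Every term is nonnegative, and $\|x'-\hat x\|=\|J_\alpha(c')-J_\alpha(c)\|$. By Cauchy–Schwarz, $J_0$ and $J_1$ are 1-Lipschitz. Consequently, if $c$ and $c'$ are displaced by distances summing to $\zeta$, the gap changes by at most

$$\zeta\,(2\|c'-c\|+\zeta). \tag{7}$$

### 2.2 Newton steps from one centre to another

Let $P$ be the least integer that is at least $N$, $\nu$, $\|x_0\|^2$, every $r_i$ and every $1/t_i(x_0)$. Note that $P\ge144$. Put $\delta=P^{-7}$. We say that $x$ *solves* $c$ if $t(x)>0$ and $\|x+\nabla\Psi(x)-c\|\le\delta$.

An *attempt* of type $\alpha$, from a point $x$ towards a centre $c'$, proceeds as follows.

1. Compute $c=x+\nabla\Psi(x)$ and $\hat x=x+\alpha(c'-c)$.
2. Let $z_i$ be the point of $[t_i(\hat x)-\rho_i/100,\ t_i(\hat x)+\rho_i/100]$ closest to $t_i(x)$.
3. Repeat $\lceil\log_2\log_2P\rceil+4$ times: with $D=\operatorname{diag}(h_i(z_i))$, solve
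$$(M+A^TDA)\,u=Mc'+A^T\big(v(z)+D(z-\mathbf 1)\big), \tag{8}$$
and replace $z$ by $t(u)$.

The attempt fails at once if $z$ ever has a nonpositive entry. It succeeds if the last $u$ solves $c'$, and fails otherwise.

**Lemma 1.** *If $\|c'\|\le P^4$ and $G_\alpha(c,c')\le10^{-4}$, the attempt succeeds.*

*Proof.* Let $x'=J(c')$, $t'=t(x')$, $\ell_i=\min(t_i',\rho_i)$ and $h_i^*=h_i(t_i')$. Measure the error of $z$ by

$$\omega(z)=\max\Big\{\max_i\frac{|z_i-t_i'|}{\ell_i},\ \Big(\sum_ih_i^*(z_i-t_i')^2\Big)^{1/2}\Big\}.$$

If $|z_i-t'_i|\le\omega\ell_i$ with $\omega\le1/50$, then by (3) the function $\log h_i$ varies by at most $4\omega/(1-\omega)$ between $z_i$ and $t_i'$. Hence

$$|h_i(a)/h_i(b)-1|\le5\omega\le0.1\quad\text{for all $a,b$ between $z_i$ and $t_i'$.} \tag{9}$$

*Initial error.* By (6), $\|x'-\hat x\|\le1/100$, so the interval in item 2 contains $t_i'$. Thus $z_i$ lies between $t_i(x)$ and $t_i'$, and $|z_i-t_i'|\le\rho_i/50$. Since $v_i$ is decreasing, (6) also gives

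$$\sum_i\big(v_i(z_i)-v_i(t_i')\big)(t_i'-z_i)\le10^{-4}. \tag{10}$$

Suppose that $t_i'<\rho_i$ and $|z_i-t_i'|>t_i'/50$. Apply (4) and (9) on the interval of length $t_i'/50$ that starts at $t_i'$ and points towards $z_i$. Term $i$ of (10) is then at least $0.3/2500>10^{-4}$, a contradiction. So $|z_i-t_i'|\le\ell_i/50$ for all $i$. Now (9) and (10) give $\sum_ih_i^*(z_i-t_i')^2\le10^{-4}/0.9$. Hence $\omega(z)\le1/50$.

*One Newton step.* Suppose that $\omega=\omega(z)\le1/50$. Since $Mx'=Mc'+A^Tv(t')$, equation (8) gives

$$(M+A^TDA)(u-x')=A^T\xi,\qquad \xi=v(z)-v(t')+D(z-t').$$

By (9), $|\xi_i|\le5\omega D_{ii}|z_i-t_i'|$. Put

$$E^2=\|u-x'\|^2+\sum_iD_{ii}(A_i(u-x'))^2=\xi^TA(u-x').$$

Cauchy–Schwarz gives $E\le5\sqrt{1.1}\,\omega^2$. If $\ell_i=\rho_i$, then $|A_i(u-x')|\le\ell_iE$. Otherwise $D_{ii}\ge0.3/\ell_i^2$, so $|A_i(u-x')|\le\ell_iE/\sqrt{0.3}$. Also $h_i^*\le1.1D_{ii}$. It follows that $\omega(t(u))$ and $\|u-x'\|$ are both at most $10\omega^2$. After $n$ steps, both are at most $5^{-2^n}/10$, and all the vectors $z$ are positive.

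*Final residual.* We have

$$\sum_iv_i(t_i')=\sum_iv_i(t_i')t_i'+\langle c'-x',x'\rangle\le2P+P^8/4.$$

By (4), this gives $\rho_i/\ell_i\le P^9$. By (3), it follows that $\sum_i\rho_i^2h_i^*\le P^{20}$. Therefore

$$\|u+\nabla\Psi(u)-c'\|\le\|u-x'\|+\sum_i\rho_i\,|v_i(t_i(u))-v_i(t_i')|\le5^{-2^n}P^{20}.$$

At the last step $2^n\ge16\log_2P$, so this is at most $P^{-17}\le\delta$. ∎

A *move* from $c$ to $c'$ starts from a point solving $c$ and makes one attempt towards $c'$. If the attempt fails, its iterates are discarded. We then move recursively from $c$ to $(c+c')/2$, and from there to $c'$. All attempts in a move have the same type $\alpha$.

**Lemma 2.** *If $\|c\|,\|c'\|\le P^4/2$, the move returns a point solving $c'$ after $O(1+\sqrt{G_\alpha(c,c')})$ attempts. One attempt suffices if $G_\alpha(c,c')\le10^{-5}$.*

*Proof.* A point solving $c$ equals $J(\tilde c)$ for some $\tilde c$ with $\|\tilde c-c\|\le\delta$. By (7), replacing $c$ with $\tilde c$ changes the gap by at most $3P^{-3}<10^{-5}$. The second claim now follows from Lemma 1.

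Write $G=G_\alpha(c,c')$. By the definition of the gap, the gaps of the two halves of a segment sum to half the gap of that segment. So the $2^m$ segments at depth $m$ have nonnegative gaps summing to $G/2^m$. At most $\min(2^m,10^5G/2^m)$ attempts fail at that depth. The sum over $m$ is $O(\sqrt G)$, and each failure creates two attempts. ∎

### 2.3 A Perceptron run

Let $g=\nabla\Psi(x_0)$, so that $x_0=J(x_0+g)$, and let $K=36\tau$. A *run* consists of two parts.

1. Move from $x_0+g$ to $x_0$ with type 0, and call the result $x_1$.
2. For $j=1,\dots,K-1$, move from $x_{j-1}$ to $x_j$ with type 1, and call the result $x_{j+1}$.

The output is $x_K$. Up to the tolerance $\delta$, this is the implicit Perceptron update $x_{j+1}=x_j+M^{-1}A^Tv(t(x_{j+1}))$.

**Lemma 3.** *Under (2), the output of a run satisfies*

$$\|\nabla\Psi(x_K)\|\le\sqrt\tau,\qquad\|x_K-x_0\|\le26\tau^{3/2}.$$

*The run makes $O(\tau\log(\tau+\Theta))$ attempts, where $\Theta=\langle g,x_0-J(x_0)\rangle\ge0$.*

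*Proof.* We first study the exact sequence $y_0=x_0$, $y_j=J(y_{j-1})$. Put $\Delta_j=y_j-y_{j-1}=-\nabla\Psi(y_j)$.

By (5), $\langle\Delta_j,y_j-x_0\rangle\le\nu$. Thus $\|y_j-x_0\|^2\le\|y_{j-1}-x_0\|^2+2\nu$, and

$$\|y_j-x_0\|^2\le2\nu j. \tag{11}$$

Monotonicity of $\nabla\Psi$ gives $\langle\Delta_j-\Delta_{j+1},\Delta_{j+1}\rangle\ge0$. Hence

$$0\le G_1(y_{j-1},y_j)=\langle\Delta_j,\Delta_j-\Delta_{j+1}\rangle\le\|\Delta_j\|^2-\|\Delta_{j+1}\|^2. \tag{12}$$

In particular $\|\Delta_j\|$ is nonincreasing. Convexity gives $\Psi(y_{l-1})-\Psi(y_l)\ge\|\Delta_l\|^2$ for every $l\ge1$. For $1\le i\le j$, it follows that

$$(j-i)\|\Delta_j\|^2\le\Psi(y_i)-\Psi(y_j)\le\langle\Delta_i,y_j-y_i\rangle
=\tfrac12\big(\|y_j-y_{i-1}\|^2-\|y_j-y_i\|^2-\|\Delta_i\|^2\big).$$

Summing over $i$ gives $j^2\|\Delta_j\|^2\le\|y_j-x_0\|^2$. With (11),

$$\|\Delta_j\|^2\le2\nu/j. \tag{13}$$

*The computed sequence.* Since $J_0$ and $J_1$ are 1-Lipschitz, induction gives $\|x_j-y_j\|\le j\delta$ and $\|\nabla\Psi(x_j)+\Delta_j\|\le j\delta$. As $K\le P$, the two output bounds follow from (11) and (13).

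Also $\|g\|\le\sum_i\rho_iv_i(t_i(x_0))\le2P^3$. Together with (11), this shows that every centre used has norm at most $P^4/2$. So Lemma 2 applies at each stage of the induction.

*Cost of the type 1 moves.* By (7), $G_1(x_{j-1},x_j)\le G_1(y_{j-1},y_j)+1$. By (12) and (13), the gaps of the moves with $2^b\le j<2^{b+1}$ sum to at most $2\nu/2^b+2^b$. Their square roots therefore sum to at most $\sqrt{2\nu+4^b}=O(\tau)$. Summing over $b$ gives $O(\tau\log\tau)$ attempts.

*Cost of the first move.* For $0\le\theta\le1$, put $c_\theta=x_0+\theta g$ and $\varphi(\theta)=\langle g,x_0-J(c_\theta)\rangle$. For $\theta'<\theta$,

$$G_0(c_\theta,c_{\theta'})=(\theta-\theta')\big(\varphi(\theta')-\varphi(\theta)\big).$$

So $\varphi$ is nonincreasing, from $\varphi(0)=\Theta$ to $\varphi(1)=0$. With $x=J(c_\theta)$, inequality (5) gives

$$\theta\varphi(\theta)=\langle\nabla\Psi(x)+x-x_0,\;x_0-x\rangle\le\nu.$$

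Hence $G_0(c_{2\theta},c_\theta)\le\nu$ for $\theta\le1/2$, and $G_0(c_\theta,c_0)\le\theta\Theta$. The segment ending at $c_0$ is therefore split $O(\log(2+\Theta))$ times. Each piece split off costs $O(\sqrt\nu)=O(\tau)$ attempts. ∎

### 2.4 The algorithm

There are two variants. Both start with $x_0=0$ and $\sigma=\tau^{-3}$ and work in phases. A phase raises the level from $\sigma$ to $\sigma'=(1+1/p)\sigma$. Before each phase, the variant returns $x_0$ if $Ax_0>0$, and otherwise aborts if $H_\sigma(x_0)>6\tau^2$.

**Margin variant.** This variant is used only when the rows have norm at most 1. A phase makes one run with $M=(p/\sigma)^2I$ and $\eta=0$. Its output is the next $x_0$.

**Spread variant.** A phase starts with $w^1=(d/N)\mathbf 1$ and does the following for $m=1,\dots,p$, always from the same $x_0$, $\sigma$ and $M$.

1. Make a run with $\eta=\tau^2w^m/(2d)$, and call its output $x^m$.
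2. Form $M_m=A^T\operatorname{diag}\big(w_i^m/(t_i(x^m)+\sigma')^2\big)A$.
3. Choose $w^{m+1}$ such that
$$\frac{w_i^m\,A_iM_m^{-1}A_i^T}{(t_i(x^m)+\sigma')^2}\le w_i^{m+1}\le1,\qquad\sum_iw_i^{m+1}\le2d. \tag{14}$$

By Fact 3, the leverage scores on the left of (14) are a valid choice. They are positive because no row of $A$ is zero. The next point and matrix are

$$x_0'=\frac1p\sum_mx^m,\qquad M'=\frac{A^TA}{N\tau^6\sigma'^2}+8p^2\sum_mM_m. \tag{15}$$

The initial matrix is given by the same formulas, with every $x^m=0$ and with $\tau^{-3}$ in place of $\sigma'$.

The full algorithm executes both variants for every power of two $\tau$ between $4$ and $16p\sqrt N$. These $O(\log N)$ copies take one step each in turn, until one of them returns a solution.

**Lemma 4.** *Condition (2) holds in every run.*

*Proof.* Only the last inequality of (2) needs checking, and it is immediate for the margin variant. For the spread variant, (14) telescopes to

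$$\prod_{m=1}^p\frac{A_iM_m^{-1}A_i^T}{(t_i(x^m)+\sigma')^2}\le\frac{w_i^{p+1}}{w_i^1}\le N\le2^p.$$

By the inequality of arithmetic and geometric means,

$$\min_mA_iM_m^{-1}A_i^T\le2\,(t_i(x_0')+\sigma')^2\le8\max(\sigma',t_i(x_0'))^2.$$

Since $M'\succeq8p^2M_m$ for every $m$, the claim follows. The same computation covers the initial matrix. ∎

### 2.5 Reaching a solution

Fix $x^*$ and $k$. Scale $x^*$ so that $s_{k+1}=1$, and put $\kappa=s_N\ge1$. Define

$$T=\sqrt k+(d\kappa)^{1/3}\ \text{ for the spread variant},\qquad T=\sqrt k+\|x^*\|_2^{2/3}\ \text{ for the margin variant}.$$

In both cases $T\ge1$.

**Lemma 5.** *If $\tau\ge4pT$, the variant never aborts. It has found a solution by the end of the first phase with $\sigma>3\tau^2/s_1$.*

*Proof.* We show that at the start of every phase

$$H_\sigma(x_0)\le6\tau^2,\qquad\sigma^2\,x^{*T}Mx^*\le\tau^3. \tag{16}$$

*Initialization.* We have $H_\sigma(0)\le N2^{-p}\le1$. In the margin variant, the second inequality reads $p^2\|x^*\|_2^2\le\tau^3$ and holds in every phase.

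In the spread variant, $\kappa\le\tau^3$. So the first term of the matrix in (15) always contributes at most 1 to the left side. Initially $\sigma^2x^{*T}M_mx^*\le2d\sigma^2\kappa^2\le2d$. The total is thus at most $1+16p^3d\le\tau^3$.

*A dual certificate.* Assume (16), and let $x$ be the output of a run in this phase. Write $t_i=t_i(x)$ and $v_i=v_i(t_i)$. Lemma 3 and Cauchy–Schwarz give

$$\sigma\sum_iv_is_i=-\sigma\langle\nabla\Psi(x),x^*\rangle\le\sqrt\tau\cdot\tau^{3/2}=\tau^2. \tag{17}$$

*Few rows lie below the level.* The first $k$ rows contribute at most $k$ to $H_\sigma(x)$. The rows with $t_i>\sigma$ contribute at most $N2^{-p}\le1$. Every other row has $s_i\ge1$ and $t_i\le\sigma\le r_i$, so

$$(1+t_i/\sigma)^{-p}\le v_it_i\le\sigma v_is_i.$$

By (17), $H_\sigma(x)\le k+1+\tau^2\le2\tau^2$. By convexity, the same bound holds for an average of outputs. Finally $H_{\sigma'}\le(1+1/p)^pH_\sigma\le3H_\sigma$. This proves the first inequality of (16) for the next phase.

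*The solution stays short in the new metric.* In run $m$ of the spread variant, $v_i\ge\eta_i/t_i=\tau^2w_i^m/(2dt_i)$. Using $s_i\le\kappa$, then $\sigma'\le2\sigma$ and (17), we obtain

$$\sigma'^2x^{*T}M_mx^*=\sum_i\frac{\sigma'^2w_i^ms_i^2}{(t_i+\sigma')^2}\le\sigma'\kappa\sum_i\frac{w_i^ms_i}{t_i}\le\frac{2d\kappa\,\sigma'}{\tau^2}\sum_iv_is_i\le4d\kappa.$$

Only one of the two factors $s_i$ is bounded by $\kappa$; the certificate controls the other. By (15),

$$\sigma'^2x^{*T}M'x^*\le1+32p^3d\kappa\le\tau^3.$$

This completes the induction.

*Termination.* Let $\sigma>3\tau^2/s_1$. Then $\rho_i\ge\sigma/p\ge1$. If an output had $t_i\le1$, then (4) would give $v_i\ge1/3$, so $\sigma v_is_i>\tau^2$. This contradicts (17). Hence every output of the phase satisfies $Ax>0$, and so does their average. ∎

### 2.6 Complexity

It remains to bound $P$ and $\Theta$. In this section, "poly" denotes a quantity at most $N^{O(1)}$, with an absolute constant in the exponent. The bounds hold in every copy of the algorithm.

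Put $|u|=\|u\|_2$ in the margin variant and $|u|=\|Au\|_2$ in the spread variant. In both cases $|A_iu|\le|u|$. By the definition of $M$, and since $w_i^m\le1$, the norms $\|u\|$ and $|u|/\sigma$ agree up to a factor poly.

By Lemma 3, a run displaces $x_0$ by at most $\mathrm{poly}\cdot\sigma$ in the norm $|\cdot|$. The levels used so far sum to at most $(p+1)\sigma$. So $x_0$ and all outputs so far satisfy $|x|\le\mathrm{poly}\cdot\sigma$. By (11), so does $J(x_0)$. As $\sigma\ge\tau^{-3}$, all these points also satisfy $t_i(x)\le\mathrm{poly}\cdot\sigma$.

We claim that

$$\sum_i\frac{t_i(y)}{t_i(x_0)}\le\mathrm{poly}\qquad\text{for }y=0\text{ and for }y=J(x_0). \tag{18}$$

This is clear in the first phase, where $t(x_0)=\mathbf 1$ and $\sigma\le1$.

In a later phase, let $x$ be an output of the previous phase. Let $v$ be the vector $v(t(x))$ of the run that produced it, and let $\sigma_-\ge\sigma/2$ and $\|\cdot\|_-$ be the level and norm of that run. Bernoulli's inequality gives $v_i\ge1/t_i(x)-p/\sigma_-$. Therefore

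$$\sum_i\frac{t_i(y)}{t_i(x)}\le v^Tt(x)+v^TA(y-x)+\frac p{\sigma_-}\sum_it_i(y).$$

The first term is at most $N+\tau^2$. The second is at most $\sqrt\tau\,\|y-x\|_-$ by Lemma 3. So all three terms are poly. Since $x_0$ is an average of such outputs and $1/t$ is convex, (18) follows.

Taking $y=0$ gives $1/t_i(x_0)\le\mathrm{poly}$, hence $P\le\mathrm{poly}\cdot(1+\sigma)$. Taking $y=J(x_0)$ gives

$$\Theta=\sum_iv_i(t_i(x_0))\big(t_i(y)-t_i(x_0)\big)\le(\tau^2+1)\sum_i\frac{t_i(y)}{t_i(x_0)}\le\mathrm{poly}.$$

*Proof of Theorems 1 and 2.* Suppose first that $T\le2\sqrt N$. Then some copy has $4pT\le\tau<8pT$. For that copy:

- By Lemma 5, there are $O(pL)$ phases, and $\log P=O(L)$ throughout.
- A phase contains at most $p$ runs, and $O(p)$ further steps for (14) and (15).
- By Lemma 3, a run makes $O(\tau\log N)$ attempts.
- An attempt takes $O(\log\log P)=O(\log L)$ steps.

This copy thus finishes within $O(TL\log L\log^4N)$ steps. Alternating between the copies costs another factor $O(\log N)$.

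The spread variant with $k=N-1$ always has $T\le\sqrt N+d^{1/3}\le2\sqrt N$. Its bound implies the claimed bounds for all choices with $T>2\sqrt N$. ∎

## 3 Arithmetic considerations

The algorithm never evaluates $\Psi$. The functions $v_i$ and $h_i$ are rational, and norms are compared through their squares. So all computations take place in $\mathbb Q$. Three small changes keep the numbers short without affecting the step count.

1. In (14), round each leverage score up to a multiple of $1/N$. The weights remain at most 1, and their sum is at most $d+1\le2d$.
2. Round each solution $u$ of (8) to a dyadic grid, with an error of norm at most $P^{-60}$.
3. Declare an attempt failed as soon as $\|u-\hat x\|>1$.

To justify the last two changes, consider the setting of Lemma 1. There $\rho_i/\ell_i\le P^9$ and $\sum_i\rho_i^2h_i^*\le P^{20}$, so rounding changes $\omega$ by at most $P^{-50}$. The recurrence becomes $\omega_{n+1}\le10\omega_n^2+P^{-50}$. By induction, both $\omega_n$ and $\|u-x'\|$ are at most $5^{-2^n}/10+2P^{-50}$. The final residual is still below $\delta$, and the third rule is never triggered. The remaining proofs use only the acceptance test, so they are unchanged.

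By Section 2.6, every stored grid point has binary size polynomial in the size of $A$ and the number of phases so far. Every other number is obtained from these points, $A$, $\sigma$, the weights and the bisection parameter by a bounded composition of sums, products, quotients, $p$-th powers and linear solves. Its size is polynomial too.

By Cramer's rule and Hadamard's inequality, a feasible system has a solution for which $L$ is polynomial in the size of $A$. The algorithm therefore uses polynomially many bit operations on feasible inputs.

## 4 Conclusion

The factor $N$ in the step count of [1] can be replaced, up to logarithms, by

$$\min_{0\le k<N}\Big(\sqrt k+\min\big\{(d\,s_N/s_{k+1})^{1/3},\ (\|x^*\|_2/s_{k+1})^{2/3}\big\}\Big),$$

where the second option requires rows of norm at most 1. This quantity is at most $2\sqrt N$. It is polynomially below $\sqrt d$ as soon as one solution has all but $d^{1-c}$ of its slacks within a factor $d^{1/2-c}$ of the largest.

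Whether $d^{1/2-c}L$ steps of this kind suffice for every slack profile is not settled here. The constants and logarithmic factors have not been optimized.

## Appendix A: $\ell_\infty$ regression

**Corollary.** *Let $B\in\mathbb Q^{n\times d}$ have rank $d$, let $b\in\mathbb Q^n$, and let $0<\varepsilon\le1$. Put $\mathrm{OPT}=\min_x\|Bx-b\|_\infty$. A point with $\|Bx-b\|_\infty\le(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in $(d/\varepsilon)^{1/3}\log^{O(1)}(2n/\varepsilon)$ steps. With high probability, the same bound is achieved when one counts solves of systems $B^TDB$ with a single right-hand side.*

*Proof.* Let $\theta_0$ be the $\ell_\infty$ residual of the least squares solution. Then $\mathrm{OPT}\le\theta_0\le\sqrt n\,\mathrm{OPT}$. We may assume $\theta_0>0$.

For $\theta>0$, consider the $2n$ inequalities

$$\theta\xi\pm(B_ix-b_i\xi)>0$$

in the variables $(x,\xi)$. Their matrix has rank $d+1$. Any solution has $\xi>0$ and $\|B(x/\xi)-b\|_\infty<\theta$.

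If $\theta\ge(1+\varepsilon/4)\mathrm{OPT}$, an optimal $x$ with $\xi=1$ has all its slacks in $[\varepsilon\theta/5,\,2\theta]$. Run the algorithm, using only the spread variant, with the step budget that Theorem 1 gives for $k=0$ and $s_N/s_1=10/\varepsilon$. It either yields a point with residual below $\theta$, or shows that $\theta<(1+\varepsilon/4)\mathrm{OPT}$.

Bisect $[0,2\theta_0]$ with this test until the interval has length at most $\varepsilon\theta_0/(2n)\le\varepsilon\,\mathrm{OPT}/2$. This takes $O(\log(2n/\varepsilon))$ calls. The point attached to the upper end of the interval, initially the least squares solution, then has residual at most $(1+\varepsilon)\mathrm{OPT}$.

For the last claim, every matrix inverted by the spread variant is a matrix $B^TDB$ bordered by one row and one column. By the Schur complement, a system with such a matrix needs two solves with $B^TDB$.

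The only operation with many right-hand sides is the computation of leverage scores in (14). The random projection method of [21] estimates all of them within a factor $1\pm0.1$, with failure probability $\beta$, using $O(\log(n/\beta))$ solves. Dividing the estimates by $0.9$ and capping them at 1 satisfies (14). Taking $\beta=(\varepsilon/2n)^{C}$ for a large constant $C$ and applying a union bound completes the proof. ∎
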